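# How Much Does the Visiting Order Matter for Age of Information in Single Buffer Polling Systems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the cyclic scheme recommended by Xu, Hou and Gautam for single buffer polling systems can be improved by reordering the visits or adding vacations. We consider $k$ queues with Poisson arrivals and switchover times that depend only on the destination, under each of their three scheduling policies. Let $\kappa<\infty$ be the largest ratio of second moment to squared mean among the switchover and service times, with preempted attempts counted as service. We prove a lower bound on the Age of Information (AoI) for every stationary scheme that visits each queue between one and $B$ times per tour, sees a buffer only by polling it, and serves what it finds. The scheme may adapt its order and vacations to its observations. Every fixed cyclic order comes within a factor $O(B\sqrt\kappa)$ of this bound at every queue, with an absolute but very large constant. The factor $\sqrt\kappa$ is tight: reversing a cycle of three queues can change all three AoIs by $\Omega(\sqrt\kappa)$. Peak Age of Information (PAoI) has no such guarantee. With $\kappa\le3$, reversal can change the PAoI of one of four queues by an unbounded factor, and the average PAoI of $k$ queues by a factor $\Omega(k)$, which is again tight.

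## 1 Introduction

A monitor that tracks several physical processes needs a recent sample from each of them. AoI [2] and PAoI [3] are the usual measures of how recent its samples are. When one server collects the samples in turn and each source stores only its newest one, the system is a single buffer polling system. Examples include a vehicle that visits underwater sensors and a gateway that queries machines in a plant.

Xu, Hou and Gautam [1] analyzed this system as a queue with dependent vacations. They considered the Conventional Buffer System (CBS), the Buffer Relaxation System (BRS), and the Conventional Buffer System with Preemption in Service (CBS-P). They obtained PAoI from linear systems of size exponential in $k$ and left AoI for future work. On numerical evidence, they recommended the cyclic scheme for the average PAoI.

Two of their observations suggest that the cyclic scheme can be tuned. First, a longer vacation sometimes lowers AoI. Second, identical queues at different positions of a cycle have different PAoI, although in their tables the difference is below one percent. This paper asks:

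- How much AoI can be saved by a better visiting order, by adapting the order over time, or by adding vacations?
- Can the AoI of a cyclic scheme be estimated without knowing the order?
- Is PAoI as insensitive to the order as those tables suggest?

The main difficulty is blocking. With infinite buffers, the load and the mean cycle time do not depend on the order. With single buffers, the order determines which packets are lost, and so it changes the load. Near critical load, a small change in load can change the backlog by a large factor.

Our contributions hold under all three policies, for the model and schemes of Section 3.

- We define an explicit time scale $\tau$ that does not depend on the order. Consider any scheme whose tours cover all queues and visit queue $i$ at most $B_i$ times. We prove that queue $i$, with arrival rate $\lambda_i$, has AoI $\Omega(1/\lambda_i+\tau/B_i)$.
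- We prove that every cyclic order has AoI $O(1/\lambda_i+\sqrt\kappa\,\tau)$. In particular, for exponential service and constant switchover times, reordering the tours and adding vacations gain at most an absolute factor, for all $k$ and all rates.
- We construct three queues for which reversing the cycle changes every AoI by a factor $\Omega(\sqrt\kappa)$. Three is the fewest possible, since two queues have only one cyclic order.
- We show that reversal can change an individual PAoI by an unbounded factor and the average PAoI by $\Omega(k)$. These examples have equal constant switchover times and $\kappa\le3$. Under CBS and CBS-P their service times are exponential, with unequal means. We also show that no routing scheme improves the average PAoI of a cyclic scheme by more than $O(\kappa k)$.

Section 2 reviews related work and Section 3 gives the model. Section 4 proves the bounds, Section 5 presents the examples, and Section 6 concludes. Two longer proofs are in the appendices.

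## 2 Related Work

Single buffer polling goes back to the patrolling repairman of Mack, Murphy and Webb [4]. Asymmetric systems were solved by Takine et al. [5] for cyclic routing and by Chung et al. [6] for Markovian routing. The PAoI formulas of [1], which is the work closest to ours, build on these solutions. They evaluate one routing scheme at a time.

For infinite buffers with gated or exhaustive service, the pseudo-conservation law of Boxma and Groenendijk [8] shows that a weighted sum of mean waiting times is independent of the order; see the survey [7]. Browne and Yechiali studied the dynamic choice of tours [9], including for unit buffers [10]. Their server knows the queue contents when it plans a tour, whereas ours does not. Deliberate idling is known to help in some cases, both for waiting times in polling [11] and for AoI [12].

In the AoI literature, cyclic schedules have been designed for sources that can generate a packet at will [13], [14]. There every visit carries a packet, so the order does not affect the load. For random arrivals, Kadota and Modiano [15] and Saurav and Vaze [16] give lower bounds and tuned randomized policies with guarantees for a weighted sum of ages. Our bounds concern each queue separately, under an untuned cycle with switchover times.

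Two ingredients of our proofs are borrowed. The balance equation (6) is a rate conservation law [17]. For a quadratic test function and infinite buffers, it gives the work decomposition behind [8]. Choosing the test function from a fluid model is also standard [18].

In summary, we know of no earlier bound on the effect of the order in single buffer polling that is uniform in $k$ and in the rates, and of no earlier example in which this effect is unbounded.

## 3 System Model

Packets arrive at queue $i\in\{1,\dots,k\}$ as a Poisson process of rate $\lambda_i>0$. Service times at queue $i$ are i.i.d. copies of $H_i$, with mean $h_i>0$. Switching to queue $i$ takes an independent copy of $U_i$, with mean $u_i$, wherever the server comes from. If switchover times could depend on both endpoints, any given order could trivially be made bad.

We assume that $\sum_iu_i>0$, that all these inputs are independent, and that second moments are finite. Put $\rho_i=\lambda_ih_i$ and
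$$\kappa=\max\left\{\frac{E[Y^2]}{E[Y]^2}:\ Y\in\{H_1,\dots,H_k,U_1,\dots,U_k\},\ E[Y]>0\right\}.$$

Each buffer holds one packet, and a new packet replaces a waiting one. The policies of [1] differ in how they treat an arrival at the queue being served:

- **CBS** rejects it.
- **BRS** stores it for the next visit.
- **CBS-P** lets it preempt the packet in service.

Under CBS-P, we let $H_i$ denote the whole time needed to complete one packet, and regard the preempting arrivals as part of that service. As observed in [1, Section 5], the server then moves exactly as under CBS, and an exponential service time keeps its distribution. Lemma 1 below is our only link between the ages and the server's motion, and it holds for all three policies. Elsewhere we treat CBS-P as CBS.

A *visit* consists of an optional vacation, a switchover, a poll, and the service of the packet found, if there is one. A *routing scheme* chooses the next queue and the vacation length. It may randomize and may use past poll outcomes, durations and delivered timestamps. It cannot see a buffer before polling it, or know a service or switchover time in advance. As in [1], we work in a stationary ergodic regime.

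A *tour scheme* is a routing scheme whose visits are grouped into a stationary sequence of consecutive *tours*. Each tour visits queue $i$ at least once and at most $B_i$ times. Polling tables and adaptively chosen permutations are examples.

A *cyclic scheme* repeats one permutation and takes no optional vacations. Its stationary regime exists and is unique, because a tour without arrivals empties the system.

We write $E[\Delta_i]$ for the AoI of queue $i$, that is, the time average of the age of its freshest delivered packet. We write $E[A_i]$ for its PAoI, the mean of this age just before a delivery.

An arrival is *accepted* if it finds its buffer available and empty. Replacements do not affect the server. We may therefore draw the service time at acceptance, keep it under replacement, and hide it from the scheme.

Let $w_i(t)$ and $s_i(t)$ indicate that queue $i$ has a packet waiting and in service, respectively. Put $y_i=w_i$ under BRS and $y_i=w_i+s_i$ under CBS. Arrivals are accepted exactly when $y_i=0$, so the throughput of queue $i$ is $\theta_i=\lambda_iP(y_i=0)$.

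For a quantity $\xi$ attached to recurring events, $\langle\xi\rangle$ denotes its long-run sum per unit time. Let $D$ be the tour length and $\nu$ the number of tours per unit time. Then $\langle D\rangle=1$. We define
$$R=\langle D^2\rangle,$$
the mean length of the tour in progress at a fixed time. By Cauchy–Schwarz, $\nu\ge1/R$.

## 4 Age of Information for Tour Schemes

We first reduce the age metrics to $R$ and the throughputs. Say that buffer $i$ *opens* at each poll of $i$ under BRS, and at the end of each visit to $i$ under CBS. Let $a_i(t)$ be the time since it last opened.

Let $\mathcal G_i$ be the history up to time $t$, omitting the arrivals at $i$ since its last poll and any service time drawn for them. These arrivals have not yet influenced the server, so given $\mathcal G_i$ they are still Poisson. Hence
$$P(w_i=1\mid\mathcal G_i)\ \le\ 1-e^{-\lambda_ia_i}\ \le\ P(y_i=1\mid\mathcal G_i),\tag{1}$$
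with equalities unless queue $i$ is in service under CBS. For the same reason, a poll made a time $I$ after the last opening finds a packet with conditional probability $1-e^{-\lambda_iI}$.

Let $a(t)$ be the time since the start of the previous tour. Then $a_i\le a$ for all $i$, and
$$E[a]=\langle D_n^2/2+D_{n-1}D_n\rangle\le\tfrac32R.\tag{2}$$
The same bound holds for the mean time until the end of the next tour. Since $E[s_i]=\theta_ih_i\le\rho_i$, we obtain
$$E[w_i]\le\min\{1,\tfrac32\lambda_iR\},\qquad P(y_i=1)\le E[w_i]+\rho_i.\tag{3}$$

**Lemma 1.** *For CBS, BRS and CBS-P, every tour scheme satisfies*

*(a) $P(y_i=1)\le\sqrt{6\lambda_iR}$ and $1/\theta_i\le2/\lambda_i+6R$;*

*(b) $\max\{1/\lambda_i,\ R/(4B_i)\}\le E[\Delta_i]\le3/\lambda_i+18R$.*

*Every routing scheme satisfies*

*(c) $1/\theta_i\le E[A_i]\le3/\theta_i$.*

*Proof.* For the $l$th acceptance at queue $i$, let $W_l$ be the time until service starts and $Z_l$ the time until it ends. The waiting intervals are disjoint and each meets at most two tours. Splitting them at tour boundaries gives $\langle W^2\rangle\le2R$. The service intervals are disjoint and each lies in one tour, so $\theta_iE[H_i^2]\le R$. By Minkowski's inequality, $\langle Z^2\rangle\le(\sqrt2+1)^2R\le6R$.

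(a) By Cauchy–Schwarz,
$$1-\theta_i/\lambda_i=P(y_i=1)\le\langle Z\rangle\le\sqrt{6\theta_iR}\le\tfrac12+3\theta_iR.$$
Both claims follow, the first because $\theta_i\le\lambda_i$.

(b) The age is at least the time since the last arrival at $i$, which has mean $1/\lambda_i$. It is also at least the time since the last visit to $i$ ended. The ends of these visits cut each tour into at most $B_i+1$ pieces. By Cauchy–Schwarz, $E[\Delta_i]\ge R/(2(B_i+1))\ge R/(4B_i)$.

For the upper bound, let $\eta_l$ be the length of the period with $y_i=0$ that precedes the $l$th acceptance. It is exponential with rate $\lambda_i$, so $\langle\eta^2\rangle\le2/\lambda_i$. The $l$th peak is at most $Z_{l-1}+\eta_l+Z_l$. The area under the age curve between two deliveries is at most half the square of the peak. Thus $E[\Delta_i]\le\frac32(2\langle Z^2\rangle+\langle\eta^2\rangle)\le 18R+3/\lambda_i$.

(c) A peak is an inter-delivery time, of mean $1/\theta_i$, plus the system time of the previously delivered packet. At a successful poll, the time since the last arrival is a truncated exponential variable, with mean at most $1/\lambda_i$. So the mean system time is at most $1/\lambda_i+h_i\le2/\theta_i$. ∎

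### 4.1 A Time Scale That Does Not Depend on the Order

Fix $r>0$. Call queue $j$ *slow* if $\lambda_jr\le1$, and let $S$ be the set of slow queues. The *overheads* are the switchover times $U_1,\dots,U_k$ and the service times $H_j$ with $j\notin S$. Let $b$ be the sum of their means. Define
$$\rho=\sum_{j\in S}\rho_j,\qquad \ell(t)=\sum_{j\in S}\rho_j\min\{1,\lambda_jt\},\qquad d(t)=(1-\rho)^++\ell(\max\{t,r\}),$$
$$F(t)=\frac{t}{d(t)},\qquad N=\sum_{j\in S}\lambda_jE[H_jF(H_j)].$$
Note that $d>0$ and $N<\infty$. Informally, $\ell(t)$ is the load lost to blocking when tours have length $t$. A backlog $t$ then drains at a rate of order $d(t)$, and $F(t)$ is the time scale on which it does so.

Call $r$ *feasible* if
$$E[Y^2]\le r^2\ \text{ for every overhead }Y,\qquad N\le r,\qquad \frac b{3r}+\rho-1\le\frac{d(r)}{102}.\tag{4}$$
Let $\tau$ be the infimum of the feasible values. Every sufficiently large $r$ is feasible, and $\tau\ge\max_iu_i>0$. The number $\tau$ depends only on the rates and distributions, and not on any order.

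Write $J(v,x)=\int_0^x\big(F(v+s)-F(v)\big)\,ds$.

**Lemma 2.** *Fix $r>0$ and a tour scheme with $R<\infty$.*

*(a) $F$ is nondecreasing and subadditive, and $F(\gamma x)\ge\gamma F(x)$ for $0\le\gamma\le1$. Also $0\le J(v,x)\le xF(x)$, and $J(v,x)\ge xF(x)/4$ when $v\le r/2$.*

*(b) If $\rho_j\le\bar\rho$ for all $j\in S$, then for $0<\varepsilon\le1$,*
$$\sum_{j\in S}\rho_j^2\le\Big(\varepsilon+\frac{\bar\rho N}{\varepsilon r}\Big)d(r).\tag{5}$$

*(c) Let $\gamma_j\in(0,1]$, and let $X(t)$ be the sum over $j\in S$ of $\gamma_j$ times the unfinished work at queue $j$. Then $E[X]\le\frac32R$ and*
$$E\Big[F(X)\sum_{j\in S}\gamma_j\big(s_j-\rho_j(1-y_j)\big)\Big]=\sum_{j\in S}\lambda_jE\big[(1-y_j)J(X,\gamma_jH_j)\big],\tag{6}$$
*where $H_j$ is independent of the state.*

*Parts (a) and (c) remain true if $d(t)$ is replaced by $d(\max\{t,q\})$ for any $q\ge r$.*

*Proof.* (a) The function $d$ is nondecreasing and $d(t)/t$ is nonincreasing. So $F$ is nondecreasing and $F(t)/t$ is nonincreasing. This gives every claim except the last.

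Let $v\le r/2$. If $v+s\le r$, then $F(v+s)-F(v)=F(s)$ because $F$ is linear on $[0,r]$. Otherwise $F(v+s)\ge F(r)\ge2F(v)$, so $F(v+s)-F(v)\ge F(v+s)/2\ge F(s)/2$. Integrating and using $F(s)\ge sF(x)/x$ for $s\le x$ gives the last claim.

(b) Splitting according to whether $H_j\le\varepsilon r$ gives
$$\rho_j\le\lambda_j\varepsilon r+\frac{\lambda_jE[H_jF(H_j)]}{F(\varepsilon r)}.$$
Multiply by $\rho_j$ and sum. Then use $\sum_S\rho_j\lambda_jr=\ell(r)\le d(r)$ and $F(\varepsilon r)=\varepsilon r/d(r)$.

(c) All work now present is finished by the end of the next tour, so $E[X]\le\frac32R$. Put $f(v)=\int_0^vF$. The process $f(X)$ decreases continuously at rate $F(X)\sum_S\gamma_js_j$. At rate $\lambda_j(1-y_j)$ it jumps by $\gamma_jH_jF(X)+J(X,\gamma_jH_j)$. Both contributions have finite mean, since $F(x)\le x/d(r)$. An integrable increment of a stationary process has mean zero, which gives (6).

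The proofs of (a) and (c) apply unchanged with $q$ in place of $r$. ∎

Let $\omega$ be the fraction of time in which the server is not serving a slow queue. By (3),
$$\omega=1-\rho+\sum_{j\in S}\rho_jP(y_j=1)\ \le\ 1-\rho+\ell(\tfrac32R)+\sum_{j\in S}\rho_j^2.\tag{7}$$

### 4.2 Lower Bound for Tour Schemes

**Theorem 3.** *Every tour scheme satisfies $R\ge\tau/K$, where $K=1.6\times10^7$.*

*Proof.* Assume $R<\infty$. We show that $r=KR$ is feasible.

*First condition.* Each switchover occurs at rate at least $\nu\ge1/R$. For $j\notin S$, Lemma 1(a) gives $1/\theta_j\le2r+6R\le3r$. So every overhead $Y$ occurs at rate at least $1/(3r)$. Its occurrences are disjoint intervals inside tours, so $E[Y^2]/(3r)\le R$. Hence $E[Y^2]\le r^2$. The same bound on the rates gives
$$\omega\ge\frac b{3r}.\tag{8}$$

*Second condition.* For $j\in S$, Lemma 1(a) gives $P(y_j=1)\le\sqrt{6/K}\le1/4$. Thus $\theta_j\ge\lambda_j/2$. Together with $\theta_jE[H_j^2]\le R$, this gives $\rho_j^2\le2\lambda_jR\le1$.

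Apply (6) with $\gamma_j=1$ under BRS and $\gamma_j=1/(1+\rho_j)\ge1/2$ under CBS. These weights cancel the blocking of a queue by its own service. Indeed, in both cases
$$\gamma_j\big(s_j-\rho_j(1-y_j)\big)=s_j-\gamma_j\rho_j(1-w_j)\ \le\ s_j-\rho_j+\rho_j^2+\rho_jw_j.$$
The left side of (6) is therefore at most
$$E\Big[F(X)\Big((1-\rho)^++\sum_S\rho_jw_j\Big)\Big]+E[F(X)]\sum_S\rho_j^2.\tag{9}$$

Write $X=X'+w_j\gamma_jH_j$, where $X'$ is $\mathcal G_j$-measurable and $H_j$ is the service time of the waiting packet. Subadditivity and (1) give
$$E[F(X)w_j]\le E[F(X)\min\{1,\lambda_ja\}]+E[w_j]\,E[F(H_j)].$$
By (3), $E[w_j]\le3/(2K)$. Since $F$ is nondecreasing, $h_jE[F(H_j)]\le E[H_jF(H_j)]$. So the first term of (9) is at most $E[F(X)d(a)]+3N/(2K)$.

Both $F$ and $d$ are nondecreasing and $F(t)d(t)=t$. Hence $F(X)d(a)\le\max\{X,a\}$, whose mean is at most $3R$.

By (5) with $\varepsilon=\bar\rho=1$, the second term of (9) is at most $E[X](1+N/r)\le\frac32R+3N/(2K)$.

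On the right side of (6), Markov's inequality gives $P(y_j=0,\ X\le r/2)\ge\frac34-\frac3K\ge\frac12$. On this event, Lemma 2(a) gives $J(X,\gamma_jH_j)\ge H_jF(H_j)/16$. Altogether,
$$\frac N{32}\le\frac92R+\frac{3N}K.$$
It follows that $N\le288R\le r$.

*Third condition.* Apply (5) with $\varepsilon=1/250$, $\bar\rho=1$ and $N/r\le288/K$. This gives $\sum_S\rho_j^2\le0.0085\,d(r)$. Since $\ell$ is linear on $[0,r]$, we also have $\ell(\frac32R)\le3d(r)/(2K)$. These two terms sum to less than $d(r)/102$, so (7) and (8) give the third condition. ∎

Theorem 3 does not use the bounds $B_i$. They enter only when Lemma 1 converts $R$ into the AoI of a particular queue.

### 4.3 Upper Bound for Cyclic Schemes

**Theorem 4.** *Every cyclic scheme satisfies $R\le27000\sqrt\kappa\,\tau$. With $\Sigma=\sum_i(u_i+h_i)$, it also satisfies*
$$R\le2\Sigma+\min\Big\{\kappa\Sigma,\ \nu\sum_i\big(E[U_i^2]+E[H_i^2]\big)\Big\}.\tag{10}$$

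*Proof.* See Appendix A. ∎

The proof uses (6) in the opposite direction. A cyclic server must clear its backlog before it can open the same buffer twice. A large backlog therefore forces blocking, whatever the order is.

### 4.4 Scheme Comparison

**Theorem 5.** *Fix one of CBS, BRS and CBS-P. For every cyclic scheme $\sigma$, every tour scheme $\pi$ and every queue $i$,*
$$E[\Delta_i^\pi]\ge\max\Big\{\frac1{\lambda_i},\frac{\tau}{4KB_i}\Big\},\qquad E[\Delta_i^\sigma]\le\frac3{\lambda_i}+486000\sqrt\kappa\,\tau.$$
*Consequently, with $C=4\times10^{13}$,*
$$E[\Delta_i^\sigma]\le C\,B_i\sqrt\kappa\;E[\Delta_i^\pi].$$

*Proof.* Combine Lemma 1(b) with Theorems 3 and 4. ∎

We have not optimized $C$, and it is far too large for numerical use. The content of the theorem is that $C$ does not depend on the number of queues, the rates, or the load. For bounded $\kappa$, taking $\pi=\sigma$ shows that every cyclic order has $E[\Delta_i]=\Theta(1/\lambda_i+\tau)$.

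For the average PAoI we have a weaker guarantee. It holds against all routing schemes, including Markovian ones.

**Corollary 6.** *Under the same policy, every cyclic scheme $\sigma$ and every routing scheme $\pi$ satisfy*
$$\sum_iE[A_i^\sigma]\le60\,\kappa k\sum_iE[A_i^\pi].$$

*Proof.* By Lemma 1 and (10), $E[A_i^\sigma]\le6/\lambda_i+18(2+\kappa)\Sigma$. Under $\pi$, every service at $i$ requires a switchover to $i$. Hence $E[A_i^\pi]\ge1/\theta_i^\pi\ge\max\{1/\lambda_i,u_i+h_i\}$. Sum over $i$ and use $6+18k(2+\kappa)\le60\kappa k$. ∎

## 5 Age and Peak Age under Reversal of the Cycle

We now show that the factors $\sqrt\kappa$ in Theorem 5 and $k$ in Corollary 6 are needed even when both schemes are cyclic. We compare the *forward* order $1,2,\dots,k$ with the *reverse* order $k,\dots,2,1$.

The construction has parameters $k\ge3$, $T\ge8$ and $L\ge0$. Queues 1, 2 and 3 form the *core*. In the table, $\mathrm{Ex}(x)$ is an exponential time with mean $x$.

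| Policy | $(\lambda_1,\lambda_2,\lambda_3)$ | $H_1$ | $H_2$ | $H_3$ |
|---|---|---|---|---|
| CBS, CBS-P | $(T,T,T^3)$ | $\mathrm{Ex}(1)$ | $\mathrm{Ex}(1/T)$ | $\mathrm{Ex}(1)$ |
| BRS | $(T,T^2,T^3)$ | $\mathrm{Ex}(1/T)$ | $\mathrm{Ex}(1/T^2)$ | $0$ with probability $1/T$, otherwise $\mathrm{Ex}(1)$ |

Let $\delta=T^{-5}$. Queues $4,\dots,k$ are *probes*, with arrival rate $1/\delta$ and service time $\mathrm{Ex}(\delta/k)$. The switchover times are $U_i=\delta/k$ for $i\ge2$ and $U_1=\delta/k+L\xi$, where $\xi$ is Bernoulli with mean $T^{-2}$.

The core queues keep refilling one another. In the forward order, one unusually short service at queue 3 can empty the core. In the reverse order, queue 2 is served after queue 3 and refills it, so two rare events are needed. While the core is empty, the server makes many very short tours. The next lemma makes this precise.

**Lemma 7.** *In both orders, $\theta_3/2\le\theta_j\le2\theta_3$ for $j=1,2$. In the forward order $\nu\ge T\theta_3/240$. In the reverse order $\nu\le109\,\theta_3$.*

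*Proof.* See Appendix B. ∎

**Theorem 8.** *There is an absolute constant $c>0$ such that the following hold under each policy, for every $T\ge8$.*

*(a) If $k=3$ and $L=T$, then $\kappa\le T^2$ and $E[\Delta_i^{\rm fwd}]\ge cT\,E[\Delta_i^{\rm rev}]$ for all three queues.*

*(b) If $k=3$ and $L=T^2$, then $\kappa\le T^2$ and $E[A_i^{\rm fwd}]\ge cT\,E[A_i^{\rm rev}]$ for all three queues.*

*(c) If $k\ge4$ and $L=0$, then $\kappa\le3$ and $E[A_i^{\rm rev}]\ge cT\,E[A_i^{\rm fwd}]$ for every probe. If also $T=2k$, then $\sum_iE[A_i^{\rm rev}]\ge ck\sum_iE[A_i^{\rm fwd}]$.*

*Proof.* Every service time has $E[H_i^2]\le3h_i^2$. Expanding the square shows that $E[U_1^2]\le T^2u_1^2$, and $U_1$ is constant when $L=0$. This gives the bounds on $\kappa$.

Let $\omega'$ be the fraction of time spent on switchovers and probe services. Then
$$\frac{\nu L}{T^2}\le\omega'\le\nu\Big(2\delta+\frac L{T^2}\Big),\qquad \frac{\theta_3}2\le1-\omega'=\sum_{j\le3}\theta_jh_j\le5\theta_3.\tag{11}$$
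In particular $\theta_3\le2$, so the reverse order has $\nu\le218$. If $L\le T$, then (11) and Lemma 7 give $1\le2\nu/T+5\theta_3\le1202\,\nu/T$ in the forward order. Hence
$$\nu^{\rm rev}\le218,\qquad\text{and}\qquad\nu^{\rm fwd}\ge T/1202\ \text{ if }L\le T.\tag{12}$$

(a) In the forward order, $R\ge\nu E[U_1^2]\ge\nu$. Lemma 1(b) gives $E[\Delta_i]\ge T/4808$. In the reverse order, $\Sigma\le4$ and the second moments in (10) sum to at most 8. So $R\le8+8\cdot218$, and Lemma 1(b) gives $E[\Delta_i]\le32000$.

(b) In the forward order, $1\ge\omega'\ge\nu\ge T\theta_3/240$. Thus $\theta_i\le480/T$ and $E[A_i]\ge T/480$. In the reverse order, $1\le2\nu+5\theta_3\le223\,\theta_3$. Thus $\theta_i\ge1/446$ and $E[A_i]\le1338$.

(c) A probe's buffer is open for at least $\delta$ before each poll. Its throughput therefore lies between $(1-e^{-1})\nu$ and $\nu$. By (12) and Lemma 1(c), its PAoI is at most $7212/T$ in the forward order and at least $1/218$ in the reverse order.

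By (10), $R\le20$ in either order. Lemma 1 then bounds the PAoI of each core queue by 363. For $T=2k$, the sum of all PAoIs is at most 4700 in the forward order. In the reverse order it is at least $(k-3)/218\ge k/872$. ∎

Theorems 5 and 8(a) show that the worst-case effect of the cyclic order on AoI is $\Theta(\sqrt\kappa)$. With one visit per queue per tour, adaptive orders and vacations do not raise this order of magnitude.

Part (c) separates the two age metrics. In that system, Theorem 5 keeps the AoIs under the two orders within an absolute factor of each other. The ratio of the PAoIs of a probe tends to infinity with $T$, and so does the ratio of the mean cycle times.

## 6 Concluding Remarks

We determined, up to absolute constants, how much can be gained by tuning the order of a single buffer polling cycle when switchover times depend only on the destination. For AoI the worst-case gain is $\Theta(\sqrt\kappa)$, even if the server reorders its tours adaptively and takes vacations. Among systems with $\kappa\le3$, the worst-case gain is $\Theta(k)$ for the average PAoI and is unbounded for an individual PAoI.

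The examples use widely separated arrival rates and unequal service means. They do not conflict with the polling experiments of [1], which use identical service times. They do show that the recommendation drawn from those experiments does not extend to an arbitrary cyclic order in heterogeneous systems.

The best constant in Theorem 5 remains open, and we expect it to be far smaller than ours. Our lower bound also relies on (1), so it does not cover a server that sees all buffers before choosing its route.

## Appendix A: Proof for Theorem 4

Fix a cyclic scheme and a feasible $r$. Let $X$ be the unfinished work at the slow queues, so that all $\gamma_j=1$. Let $\chi=1-\sum_Ss_j$. This indicates that an overhead is in progress, and $E[\chi]=\omega$.

Let $m$ be the largest value of $E[Y^2]/E[Y]$ over the overheads with positive mean. The first condition in (4) gives $m\le\sqrt\kappa\,r$. Since $d(r)\le\max\{1,\rho\}$, the third condition gives
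$$(\rho-1)^+\le d(r)/102,\qquad\rho\le2,\qquad b\le4r\,d(r)\le8r.\tag{13}$$
Put $q=1224\sqrt\kappa\,r$ and $\hat F(t)=t/d(\max\{t,q\})$. Then $\hat F\le F$.

**Step 1: tour length and backlog.** A tour consists of switchovers and services. Let $Y$ be the length of such an item and $z$ the time elapsed in the tour when it starts. Then
$$D^2=\sum Y^2+2\sum Yz.$$
Each item occurs at most once per tour, and its length is independent of the events that precede it. Since $z\le D$, each item satisfies $\langle Yz\rangle\le E[Y]$.

Summed over all items, $\langle Y^2\rangle$ is at most $\nu$ times the sum of the second moments. It is also at most $\max E[Y^2]/E[Y]\le\kappa\Sigma$, because the time fractions of the items sum to one. This proves (10), and in particular $R<\infty$.

For the service at a slow queue $j$, we use a different bound. Let $I$ be the time from the last opening of $j$ to its poll. Then $z\le I$. By the concavity of $1-e^{-\lambda_js}$ and by (1),
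$$\langle Yz\rangle\le h_j\big\langle I(1-e^{-\lambda_jI})\big\rangle\le2h_j\Big\langle\int_0^I(1-e^{-\lambda_js})\,ds\Big\rangle=2h_jE[w_j].$$
We have $E[X]=\sum_S\big(h_jE[w_j]+\theta_jE[H_j^2]/2\big)$, so the slow services contribute at most $4E[X]$ to $R$. The overheads contribute at most $2b+m\omega$. Therefore
$$R\le4E[X]+16r+m.\tag{14}$$

**Step 2: backlog forces blocking.** We claim that, for $j\in S$,
$$E[\hat F(X)y_j]\ge\frac1{51}E\big[\hat F(X)\min\{1,\lambda_jX\}\big].\tag{15}$$

Given $\mathcal G_j$, a waiting packet at $j$ can only increase $X$. So $\hat F(X)$ and $y_j$ have nonnegative conditional covariance. By (1),
$$E[\hat F(X)y_j]\ge(1-e^{-1})\,E\big[\hat F(X)\min\{1,\lambda_ja_j\}\big].\tag{16}$$

Suppose $X(0)\ge v>0$. Then $X\ge v/2$ throughout $[0,v/2]$. Every queue is visited between two successive openings of $j$. All work present at time 0 is therefore finished by the second opening after time 0, and so $j$ opens at most once in $(0,v/2]$. It follows that $a_j<v/8$ on a subset of $[0,v/2]$ of length at most $v/4$. Averaging over this interval and using stationarity gives
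$$P(X\ge v/2,\ a_j\ge v/8)\ge\tfrac12P(X\ge v).$$

Let $M=\min\{2X,8a_j\}$ and $\Phi(v)=\hat F(v)\min\{1,\lambda_jv\}$. The function $\Phi$ is nondecreasing with $\Phi(0)=0$, so the last inequality gives $E[\Phi(M)]\ge E[\Phi(X)]/2$. By Lemma 2(a), $\Phi(M)\le16\hat F(X)\min\{1,\lambda_ja_j\}$. Since $(1-e^{-1})/32>1/51$, inequality (16) yields (15).

**Step 3: backlog during overheads.** Fix an overhead $Y$, and let $t_n$ be the successive times at which the server reaches its position in the cycle. All slow work present at $t_n$ is finished by $t_{n+1}$. Hence $\langle X(t_n)\rangle\le1$.

When the overhead occurs, its length is independent of $X(t_n)$ and of the subsequent slow arrivals. During it, $X$ grows at mean rate at most $\rho$. Let $\nu_Y$ be its rate of occurrence, so that $\omega=\sum_Y\nu_YE[Y]$. Then
$$E[X\chi]\le\sum_Y\Big(E[Y]+\frac\rho2\,\nu_YE[Y^2]\Big)\le b+m\omega.$$

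By (5) with $\varepsilon=1$ and $\bar\rho=2$, we have $\sum_S\rho_j^2\le3d(r)$. Also $d(\frac32R)\le d(q)\big(1+\frac{3R}{2q}\big)$. So (7) gives $\omega\le d(q)\big(4+\frac{3R}{2q}\big)$. With (13),
$$E[\hat F(X)\chi]\le\frac{E[X\chi]}{d(q)}\le4r+4m+\frac{3mR}{2q}.\tag{17}$$

**Step 4: the balance equation.** Apply (6) to $\hat F$. Its right side is at most $N\le r$, so
$$(1-\rho)E[\hat F(X)]+\sum_S\rho_jE[\hat F(X)y_j]\le r+E[\hat F(X)\chi].$$
By (15) and (13), the left side is at least
$$\frac1{51}E\Big[\hat F(X)\big((1-\rho)^++\ell(X)\big)\Big]-\frac{d(r)}{102}E[\hat F(X)]\ \ge\ \frac{E[X]-q}{51}-\frac{E[X]}{102}.$$
Here we used that the first integrand equals $X$ whenever $X\ge q$. Hence
$$E[X]\le2q+102r+102\,E[\hat F(X)\chi].$$
Substituting this and (17) into (14) gives
$$R\le8q+2056r+1633m+\frac{612\,m}{q}R.$$
The last coefficient is at most $1/2$, and $R$ is finite. Thus $R\le2(9792+2056+1633)\sqrt\kappa\,r\le27000\sqrt\kappa\,r$. Taking the infimum over feasible $r$ completes the proof. ∎

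## Appendix B: Proof for Lemma 7

In this appendix we draw each service time when the service starts, which does not change the law of the system. Let $\Lambda=\lambda_1+\lambda_2+\lambda_3$, so that $T^{-2}\le\Lambda\delta\le2T^{-2}$.

Let $g_{ij}=E[e^{-\lambda_jH_i}]$ be the probability that queue $j$ has no arrival during a service at queue $i$. Both rows of the table in Section 5 give
$$g_{13}\le T^{-2},\qquad g_{12},\ g_{23},\ g_{31},\ g_{32}\le2/T.\tag{18}$$

**Throughputs.** An arrival at $j\ne i$ during a service at $i$ causes a service at $j$ before the next service at $i$. Hence $\theta_j\ge(1-g_{ij})\theta_i$. By (18), $\theta_3/2\le\theta_j\le2\theta_3$ for $j=1,2$.

**Busy periods.** A *busy period* is a maximal interval in which the core holds a packet. Let $\beta$ be the rate of busy periods. Call a service at queue 1 *final* if it is the last service at queue 1 in its busy period, and let $\beta_1$ be the rate of final services.

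A busy period starts with an arrival at queue 3 with probability $\lambda_3/\Lambda\ge3/4$. The resulting service sees an arrival at queue 1 with probability at least $3/4$. So a busy period contains a service at queue 1 with probability at least $1/2$, and
$$\beta_1\le\beta\le2\beta_1.\tag{19}$$

**Forward order.** Condition on the past at the start of a service at queue 1. This service is final if the core is empty at the end of the next visit to queue 3. For this it suffices that the two intervening switchovers see no core arrival, which has probability at least $e^{-\Lambda\delta}\ge1/2$, and that the following events occur.

- *Under CBS.* The service at 2, if any, sees no arrival at 1. The service at 3, if any, sees no arrival at 1 or 2. The probability is at least $\frac12\cdot\frac1{1+2T}\ge\frac1{6T}$.
- *Under BRS.* The service at 1 sees no arrival at 1. The service at 2, if any, sees no arrival at 1 or 2. The service at 3, if any, has length zero. The probability is at least $\frac12\cdot\frac13\cdot\frac1T$.

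Therefore $\beta\ge\theta_1/(12T)\ge\theta_3/(24T)$.

While the core stays empty, each tour, or remainder of a tour, lasts at most an independent copy of $\Gamma=\delta+\sum_{i\ge4}H_i+L\xi$. We have
$$1-E[e^{-\Lambda\Gamma}]\le2\Lambda\delta+T^{-2}\le5T^{-2}.$$
After a busy period ends, the core thus stays empty through the next $n$ complete tours with probability at least $(1-5T^{-2})^{n+1}$. Summing over $n\ge1$ shows that an empty period contains at least $T^2/10$ complete tours on average. Hence
$$\nu\ge\beta T^2/10\ge T\theta_3/240.$$

**Reverse order.** After queue 1, the core is visited in the order $3,2,1,3,\dots$. Consider a service at queue 1. With probability at most $T^{-2}$ it sees no arrival at queue 3.

Otherwise queue 3 is served at its next poll, in the same busy period. If the service at 1 is final, this service at 3 must see no arrival at 1. In addition, one of the following must occur:

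1. The service at 1 sees no arrival at 2.
2. Queue 2 is served at its next poll, and that service sees no arrival at 3.
3. Queue 3 is served again at its following poll, and that service also sees no arrival at 1.

Indeed, if the first two events fail, the busy period continues through the service at 2 and the second service at 3. An arrival at 1 during the latter would contradict finality.

Each of the three cases constrains two different services. By (18) and successive conditioning, each has probability at most $4T^{-2}$. A service at queue 1 is therefore final with probability at most $13T^{-2}$. By (19),
$$\beta\le26\,\theta_1T^{-2}\le52\,\theta_3T^{-2}.$$

Tours that contain a core service occur at rate at most $\theta_1+\theta_2+\theta_3\le5\theta_3$. Every other tour starts with an empty core. A tour lasts at least $\delta$, so one that starts with an empty core contains the start of a busy period with probability at least $1-e^{-\Lambda\delta}\ge1/(2T^2)$. Such tours therefore occur at rate at most $2T^2\beta\le104\,\theta_3$. Adding the two rates gives $\nu\le109\,\theta_3$. ∎
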